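# Sharp Iteration Bounds for Policy Optimization in Continuous-time Mixed $\mathcal H_2/\mathcal H_\infty$ Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the outer loop of double-loop policy iteration for continuous-time mixed $\mathcal H_2/\mathcal H_\infty$ state feedback, with positive definite weights and a feasible initial gain. Cui and Molu showed that a cost gap of at most $h$ contracts by a non-explicit factor $\alpha(h)$. Their argument gives at best order $h^2\log(1/\varepsilon)$ iterations for relative accuracy $\varepsilon$. We prove that one may take $\alpha(h)=\kappa h/(1+\kappa h)$ for an explicit plant constant $\kappa$, which cannot in general be replaced by $0.82\kappa$. We then prove that, for a fixed plant and attenuation level, $O(\sqrt h+\log\log(1/\varepsilon))$ exact outer iterations suffice, and we construct plants for which both terms are necessary. For $h\ge2$, under gain errors below a plant constant times $h^{-7/2}$, the iterates remain feasible and the transient lasts $O(\sqrt{h\log h})$ steps.

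**Index Terms.** Robust control, $\mathcal H_\infty$ control, policy iteration, Riccati equations, iteration complexity.

## I. Introduction

Linear control problems have become a standard testing ground for policy optimization (PO). The mixed $\mathcal H_2/\mathcal H_\infty$ problem adds a robustness requirement to this benchmark. For the plant
$$dx=(Ax+Bu)\,dt+D\,dw,\qquad z=Cx+Eu,\qquad x\in\mathbb R^n,$$
one minimizes an upper bound on the $\mathcal H_2$ cost of $u=-Kx$ over
$$\mathcal K=\{K:\ A-BK\text{ is Hurwitz},\ \|T_{zw}(K)\|_\infty<\gamma\},$$
where $T_{zw}(K)=(C-EK)(sI-A+BK)^{-1}D$.

Double-loop policy iteration extends Kleinman's method [2] to this problem. An inner loop evaluates the current gain against the worst disturbance, and an outer loop improves the gain. The outer iteration goes back at least to van der Schaft [3]. Two kinds of rate are known for it.

(i) Zhang, Hu and Başar [4] proved that it preserves feasibility and converges at a globally sublinear, locally quadratic rate.

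(ii) Cui and Molu [1, Theorem 1], the closest work to ours, obtained linear convergence whenever the initial cost gap is at most $h$. Their factor is $\alpha(h)=1-c(h)/(2nb(h))$. Here $c(h)$ has order $1/h$, while $b(h)$ comes from a compactness argument and grows at least linearly, so $1-\alpha(h)=O(h^{-2})$. Cui, Başar and Jiang [5] proved a discrete-time counterpart. Both papers also establish small-disturbance input-to-state stability.

In related work, Lanzon et al. [6] proved global convergence with a local quadratic rate for a different recursion for the same Riccati equation. Pai et al. [7] showed that the mixed cost has no spurious stationary points. To our knowledge, the worst-case number of outer iterations has not been determined.

*Our aim is to find how this number depends on the initial gap and the accuracy.*

**Contributions:** The following results hold under Assumption 1, for a feasible initial gain. The first three concern exact policy evaluation.

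- We give the explicit factor $\alpha(h)=\kappa h/(1+\kappa h)$. The same inequality is a quadratic error bound on all of $\mathcal K$ (Theorem 1).
- Repeating this factor would require order $h$ iterations. We show that order $\sqrt h$ suffices, followed by $\log_2\log_2(2/\varepsilon)$ further steps, in the semidefinite order (Theorem 2).
- We show that $\kappa$ is optimal within a factor $0.82$, and that the iteration count has optimal worst-case order in $h$ and $\varepsilon$ (Theorem 4).
- We show that the square-root transient survives polynomially small gain errors, up to a factor $\sqrt{\log h}$ (Theorem 3).

**Notations:** The symbols $\preceq,\prec$ denote the semidefinite order, and $\|\cdot\|$ is the Euclidean or spectral norm. We write $\log_+t=\max\{0,\log t\}$. For $M,Y\succeq0$ we often use
$$YMY\preceq \operatorname{Tr}(MY)\,Y,\qquad M\preceq\operatorname{Tr}(Y^{-1}M)\,Y\quad(Y\succ0).\tag{1}$$

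**Paper Structure:** Section II recalls the dynamic game behind the problem. Section III contains the upper bounds and the robustness analysis, and Section IV the lower bounds. Auxiliary proofs are in the Appendix.

## II. PO: The Underlying Dynamic Game

**Assumption 1:** $Q=C^\top C\succ0$, $R=E^\top E\succ0$, $E^\top C=0$, $B\ne0$, and $\mathcal K\neq\emptyset$.

The matrix $D$ is otherwise arbitrary. In particular, we do not use the condition $DD^\top=0$ in [1, Assumption 1]. Put $S=BR^{-1}B^\top$, $G=\gamma^{-2}DD^\top$, and
$$\begin{aligned}
\mathcal R(P)&=A^\top P+PA+Q-P(S-G)P,\\
\mathcal R_K(P)&=(A-BK)^\top P+P(A-BK)+Q+K^\top RK+PGP\\
&=\mathcal R(P)+(K-R^{-1}B^\top P)^\top R\,(K-R^{-1}B^\top P).
\end{aligned}\tag{2}$$

**Proposition 1** (Bounded real lemma and state-feedback $\mathcal H_\infty$ theorem [8], [9]): *Under Assumption 1:*

1. *The following are equivalent: $K\in\mathcal K$; $\mathcal R_K(P)\prec0$ for some $P\succ0$; $\mathcal R_K(P)=0$ has a solution $P_K\succ0$ with $A-BK+GP_K$ Hurwitz.*
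2. *$\mathcal R(P)=0$ has a solution $P^\star\succ0$ with $A_\star=A-(S-G)P^\star$ Hurwitz.*

These stabilizing solutions are unique. By the implicit function theorem, they persist and vary smoothly under small changes of the coefficients.

The matrix $P_K$ is the worst-case cost matrix of $K$ in the associated zero-sum game. The mixed cost is $\operatorname{Tr}(P_KDD^\top)$, and $K^\star=R^{-1}B^\top P^\star$ minimizes it. The outer loop of [1] is
$$P_p=P_{K_p},\qquad K_{p+1}=R^{-1}B^\top P_p,\tag{3}$$
where the inner loop serves to compute $P_p$. The next lemma is known (cf. [1], [4]). We prove it in the Appendix because we need its strict form.

**Lemma 1** (Feasibility and Monotonicity):

1. *If $P\succ0$ and $\mathcal R(P)\preceq0$, then $P\succeq P^\star$.*
2. *If $K\in\mathcal K$ and $\mathcal R_K(P)\preceq0$, then $P\succeq P_K$.*
3. *If $K_0\in\mathcal K$, then $K_p\in\mathcal K$ and $P_p\succeq P_{p+1}\succeq P^\star$ for all $p$.*

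*In the first two statements, a strict Riccati inequality gives a strict conclusion.*

## III. Complexity of Policy Iteration

Let $\mathcal K_h=\{K\in\mathcal K:\operatorname{Tr}(P_K-P^\star)\le h\}$, and write
$$X_p=P_p-P^\star,\qquad e_p=\operatorname{Tr}X_p,\qquad \Delta_p=X_p-X_{p+1},\qquad \Psi_p=-\mathcal R(P_p)\succeq0.$$

**Problem 1** (Outer-Loop Complexity): *Bound the ratio $e_{p+1}/e_p$ and the count $\bar p(\varepsilon)=\min\{p:X_p\preceq\varepsilon X_0\}$.*

After $\bar p(\varepsilon)$ steps, both the trace gap and the mixed-cost gap have fallen by the factor $\varepsilon$. Our bounds involve
$$a=-\max_i\operatorname{Re}\lambda_i(A_\star),\qquad W=\int_0^\infty e^{A_\star t}e^{A_\star^\top t}dt,\qquad \kappa=\|S\|\|W\|,\qquad \tau=\operatorname{Tr}(SX_0).$$
Note that $\tau\le\|S\|h$ when $K_0\in\mathcal K_h$.

### A. The Outer Loop in Inverse Coordinates

Let $\mathcal L(Y)=-A_\star^\top Y-YA_\star$. For $\beta<2a$, the inverse of $\mathcal L-\beta$ is the order-preserving map
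$$\mathcal G_\beta(N)=\int_0^\infty e^{\beta t}e^{A_\star^\top t}Ne^{A_\star t}dt.$$
Equations (2) and (3) give
$$\mathcal L(X_p)=\Psi_p-X_p(S-G)X_p,\qquad \Psi_{p+1}=\Delta_pS\Delta_p.\tag{4}$$

Call the iteration *nondegenerate* if $S\succ0$ and $\Psi_0\succ0$. In that case Lemma 1 and (4) show inductively that all $X_p,\Delta_p,\Psi_p$ are positive definite.

Every iteration is a limit of nondegenerate ones. Replace $B$ by $[B,\ \delta I]$ and $R$ by $\operatorname{diag}(R,I)$, and pad $K_0$ with zero rows. This preserves feasibility and $P_0$, and it replaces $S,\Psi_0$ by $S+\delta^2I,\ \Psi_0+\delta^2P_0^2$. As $\delta\to0$, the matrix $P^\star$, each $P_p$, and the numbers $a,\kappa,\tau$ tend to their original values. *In Sections III-A to III-C we therefore work with nondegenerate iterations, and obtain Theorems 1 and 2 in general by letting $\delta\to0$.*

We use the classical fact that inverting $P-P^\star$ linearizes the Riccati equation [10]. For $X\succ0$,
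$$-X^{-1}\mathcal R(P^\star+X)X^{-1}=\mathcal M(X^{-1}),\qquad \mathcal M(Z):=S-G-A_\star Z-ZA_\star^\top .$$
Put
$$Z_p=X_p^{-1},\qquad H_p=Z_{p+1}-Z_p\succ0,\qquad v_p=\operatorname{Tr}(S\Delta_p).$$
Then $\mathcal M(Z_p)\succ0$ and $\sum_pv_p\le\tau$. Also $Z_{p+1}\Delta_p=H_pX_p$ and $Z_{p+1}\Delta_pZ_{p+1}=H_p+H_pX_pH_p$. Hence (1) and (4) yield
$$\mathcal M(Z_{p+1})=H_pX_pSX_pH_p\preceq v_p\,(H_p+H_pX_pH_p).\tag{5}$$
For any symmetric $Z'\prec Z_p$, direct multiplication shows that the matrices $Y_j=(Z_j-Z')^{-1}$, $j\ge p$, satisfy
$$\mathcal L(Y_j)=Y_j\big(\mathcal M(Z_j)-\mathcal M(Z')\big)Y_j,\tag{6}$$
$$Y_p-Y_{p+1}=Y_{p+1}(H_p+H_pY_pH_p)Y_{p+1}.\tag{7}$$

**Lemma 2** (Comparison with a Linear Flow): *Let $V_p=(Z_p-Z_0)^{-1}$ for $p\ge1$. For all $0\le\beta<2a$ and $p\ge0$,*
$$X_{p+1}\preceq V_{p+1}\preceq\Big(1+\frac{\beta p}{\tau}\Big)^{-p}\mathcal G_\beta(X_0SX_0).$$

*Proof.* The first inequality holds because $Z_0\succ0$. Let $\Omega=\mathcal G_\beta(X_0SX_0)$ and take $Z'=Z_0$. Since $V_1=H_0^{-1}$, (5) and (6) give $\mathcal L(V_1)\preceq X_0SX_0$. Thus $V_1\preceq\mathcal G_0(X_0SX_0)\preceq\Omega$.

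For $j\ge1$, combining (5)–(7) with $X_j\preceq V_j$ gives
$$\mathcal L(V_{j+1})\preceq v_j(V_j-V_{j+1}),\tag{8}$$
so $V_{j+1}\preceq v_j\mathcal G_{-v_j}(V_j)$. From $\mathcal L(\Omega)\succeq\beta\Omega$ we get $\mathcal G_{-v}(\Omega)\preceq\Omega/(\beta+v)$ for $v>0$. By induction,
$$V_{p+1}\preceq\prod_{j=1}^p(1+\beta/v_j)^{-1}\,\Omega.$$
The function $v\mapsto\log(1+\beta/v)$ is convex and nonincreasing. Jensen's inequality and $\sum_jv_j\le\tau$ finish the proof. ∎

**Remark 1:** By (8), step $j$ does at least as well as an implicit Euler step of length $1/v_j$ for a stable linear flow. Since the $v_j$ sum to at most $\tau$, any $p$ steps cover time at least $p^2/\tau$. This is the source of the square root. A comparison of policy iteration with value iteration was used for discrete-time LQR in [11].

### B. Outer Loop Contraction and Convergence

**Theorem 1:** *Under Assumption 1, let $h>0$ and $K_0\in\mathcal K_h$. For every $p\ge0$, iteration (3) satisfies*
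$$e_{p+1}\le\frac{\kappa e_p^2}{1+\kappa e_p}\le\frac{\kappa h}{1+\kappa h}\,e_p,\tag{9}$$
$$e_{p+1}\le2\kappa h^2\Big(1+\frac{p}{2\kappa h}\Big)^{-p}.\tag{10}$$

*Proof.* Lemma 2 with $\beta=0$ gives $\operatorname{Tr}V_1\le\operatorname{Tr}(WX_0SX_0)\le\kappa e_0^2$. The matrix $X_1=(X_0^{-1}+V_1^{-1})^{-1}$ is a parallel sum [12], so
$$x^\top X_1x=\min_y\{y^\top X_0y+(x-y)^\top V_1(x-y)\}.$$
Hence $X_1\preceq\theta^2X_0+(1-\theta)^2V_1$ for every $\theta$. Taking traces with $\theta=\kappa e_0/(1+\kappa e_0)$ proves (9) for $p=0$. Restarting at $K_p$ proves it for all $p$.

Next let $\beta=1/(2\|W\|)$. Then $A_\star W+WA_\star^\top+\beta W\preceq-I/2$. It follows that $\beta<2a$ and $\int_0^\infty e^{\beta t}e^{A_\star t}e^{A_\star^\top t}dt\preceq2W$. Therefore $\operatorname{Tr}\mathcal G_\beta(X_0SX_0)\le2\kappa h^2$. Since $\beta/\tau\ge1/(2\kappa h)$, Lemma 2 gives (10). ∎

**Remark 2:** If $\kappa h\ge1$, then (10) gives $\kappa e_p\le1/2$ after $O(\sqrt{\kappa h\log(2\kappa h)})$ steps, with an absolute implied constant. From then on, (9) gives $\kappa e_{p+k}\le2^{-2^k}$. These bounds have no explicit dependence on the dimension.

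### C. Outer Loop Iteration Count

We now remove the logarithm and the dependence on state coordinates. We need two lemmas, both proved in the Appendix. The first is in the spirit of Pták's bounds on powers of a contraction in terms of dimension and spectral radius [13].

**Lemma 3** (Transient Bound): *Let $X\succ0$ and $N\succeq0$ satisfy $A_\star^\top X+XA_\star\preceq N$ and $\operatorname{Tr}(X^{-1}N)\le a\rho$. For $0\le b\le1$,*
$$\mathcal G_{ba}(X)\preceq\frac{16n}{a}(1+16b)^n\big(1+2\sqrt{\rho/n}\big)^{4n}X.$$

**Lemma 4** (Summability of Square Roots): *Let $N\succeq0$, and let $O_k\succ0$ be $n\times n$ matrices with $O_{k+1}\succeq4O_k$ for all $k\ge0$. With $D_k=(I+O_k)^{-1}-(I+O_{k+1})^{-1}$,*
$$\sum_{k\ge0}\sqrt{\operatorname{Tr}(ND_k)}\le\sqrt{8\pi n\operatorname{Tr}N}.$$

**Theorem 2:** *Under Assumption 1, let $K_0\in\mathcal K$, $\chi=1+\tau/a$, and $\Lambda=1+\log_+(\chi/n)$. For $0<\varepsilon\le1$, iteration (3) satisfies*
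$$\bar p(\varepsilon)\le140\sqrt{n\chi\min\{n,\Lambda\}}+\log_2\log_2(2/\varepsilon).\tag{11}$$
*In particular, for $K_0\in\mathcal K_h$,*
$$\bar p(\varepsilon)\le140\,n\sqrt{1+\|S\|h/a}+\log_2\log_2(2/\varepsilon).$$

*Proof.* Put $\rho_p=\operatorname{Tr}(SX_p)/a$ and
$$\Gamma(b,\rho)=16n\rho\,(1+16b)^n\big(1+2\sqrt{\rho/n}\big)^{4n}.$$
By (4), Lemma 3 applies to $X=X_p$ and $N=X_pSX_p$. Together with (1), it gives
$$\mathcal G_{ba}(X_pSX_p)\preceq\Gamma(b,\rho_p)X_p.\tag{12}$$
Let $T$ be the first index with $\rho_T\le1/(100n)$.

*Step 1: the quadratic phase.* For $p\ge T$ we have $\Gamma(0,\rho_p)\le16e^{0.8}n\rho_p\le\xi_p$, where $\xi_p:=50n\rho_p\le1/2$. Lemma 2, restarted at $K_p$, gives $X_{p+1}\preceq\xi_pX_p$, and so $\xi_{p+1}\le\xi_p^2$. Hence $X_{T+k}\preceq2^{1-2^k}X_0$, and
$$\bar p(\varepsilon)\le T+1+\log_2\log_2(2/\varepsilon).\tag{13}$$

*Step 2: $T\le15\sqrt{n\chi\Lambda}$.* Fix $b=\min\{1,\sqrt{\chi/n}\}$ and $\Gamma=\Gamma(b,\chi)$, and let
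$$\ell=\log(100n\chi\Gamma)=\log1600+2\log(n\chi)+n\log(1+16b)+4n\log\big(1+2\sqrt{\chi/n}\big).$$
By Lemma 2 and (12), $T\le p+1$ whenever $p\log(1+bp/\chi)\ge\ell$. Take $p=\lceil13\sqrt{n\chi\Lambda}\rceil$. We use $13\log14>34$, and $\log1600+4\log y\le8y$ for $y\ge1$.

If $\chi\le n$, then $\ell\le(8+16+8)\sqrt{n\chi}$, while $p\log(1+bp/\chi)\ge34\sqrt{n\chi}$.

If $\chi>n$, then
$$\ell\le n(8+\log17+4\log3)+(2n+2)(\Lambda-1)\le16n\Lambda.\tag{14}$$
Here $y=\sqrt{n\Lambda/\chi}\le1$, so concavity gives $\log(1+13y)\ge y\log14$. Thus $p\log(1+p/\chi)\ge34n\Lambda$. The claim follows in both cases.

It remains to prove $T\le129n\sqrt\chi$ when $\Lambda>n$, which we now assume.

*Step 3: a sequence of Lyapunov matrices.* Let $W_S=\int_0^\infty e^{A_\star t}Se^{A_\star^\top t}dt$, and define $W_G$ likewise. Then $\bar Z=W_G-W_S$ satisfies $\mathcal M(\bar Z)=0$. Since $\mathcal M(Z_p)\succ0$ and $A_\star$ is Hurwitz, $U_p=Z_p-\bar Z$ is positive definite.

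Set $Y_p=U_p^{-1}$. By (6), $\mathcal L(Y_p)\succeq0$. Lemma 3 with $N=0$ therefore gives
$$\mathcal G_0(Y_p)\preceq t_0Y_p,\qquad t_0=16n/a.\tag{15}$$

We next show that most steps obey an analogue of (8) for $Y_p$. The matrix $\tilde Y_p=(Z_p+W_S)^{-1}$ lies below both $X_p$ and $Y_p$. The numbers $\phi_p=\log\det(Z_p+W_S)-\log\det Z_p$ are nonnegative and satisfy
$$\phi_p-\phi_{p+1}=\log\frac{\det(H_p+H_pX_pH_p)}{\det(H_p+H_p\tilde Y_pH_p)}\ge0.$$
The generalized eigenvalues of these two matrices are all at least one, so each is at most their product. Hence
$$H_p+H_pX_pH_p\preceq e^{\phi_p-\phi_{p+1}}(H_p+H_pY_pH_p).$$
Call step $p$ *good* if $\phi_p-\phi_{p+1}\le\log2$. For a good step, (5)–(7) give $\mathcal L(Y_{p+1})\preceq2v_p(Y_p-Y_{p+1})$, and therefore
$$\frac{Y_{p+1}}{2v_p}\preceq\mathcal G_0(Y_p-Y_{p+1}).\tag{16}$$
By Lemma 3, $\operatorname{Tr}(W_SX_0)=\operatorname{Tr}(S\mathcal G_0(X_0))\le\Gamma$. Thus $\phi_0\le n\log(1+\Gamma)\le n\ell$, and at most $n\ell/\log2$ steps are not good.

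*Step 4: counting the good steps.* Let $p_0=1$. Let $p_{k+1}$ be the least index for which the sum of $1/v_p$ over good $p\in[p_k,p_{k+1})$ is at least $8t_0$. It exists because $v_p\le\tau$ and all but finitely many steps are good.

The sequence $Y_p$ decreases. Summing (16) over the good steps of a block and applying (15) gives $4t_0Y_{p_{k+1}}\preceq t_0Y_{p_k}$. Thus $U_{p_{k+1}}\succeq4U_{p_k}$. As $U_0\succ0$, it follows that
$$Z_{p_{k+1}}-Z_0\succeq4(Z_{p_k}-Z_0).\tag{17}$$
In particular, $X_{p_k}\preceq V_{p_k}\preceq4^{-k}V_1\preceq4^{-k}\Gamma X_0$. So $T\le p_k$ for $k=\lceil\ell/\log4\rceil$.

Within a block, the good steps other than the last have $\sum1/v_p<8t_0$. By Cauchy–Schwarz, their number is at most
$$\sqrt{8t_0\operatorname{Tr}\big(S(X_{p_k}-X_{p_{k+1}})\big)}.$$
By (17), Lemma 4 applies to $O_k=X_0^{1/2}(Z_{p_k}-Z_0)X_0^{1/2}$ and $N=X_0^{1/2}SX_0^{1/2}$. For these choices, $\operatorname{Tr}(ND_k)$ is exactly the trace just displayed. Summed over all blocks, these counts are at most $\sqrt{64\pi nt_0\tau}\le57n\sqrt\chi$. With (14), we conclude that
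$$T\le2+\frac{n\ell}{\log2}+\frac{\ell}{\log4}+57n\sqrt\chi\le2+35n^2\Lambda+57n\sqrt\chi.$$
Since $n<\Lambda$ and $\chi=ne^{\Lambda-1}$, we have $n\Lambda/\sqrt\chi\le\Lambda^{3/2}e^{(1-\Lambda)/2}<2$. Hence $T\le129n\sqrt\chi$.

By (13), inequality (11) holds with constant $130$ for nondegenerate iterations. With the larger constant $140$, it passes to the limit $\delta\to0$. ∎

### D. Robustness of the Outer Loop to Perturbations

Consider the inexact update
$$P_p=P_{K_p},\qquad K_{p+1}=R^{-1}B^\top P_p+\tilde K_{p+1}.\tag{18}$$
This covers a truncated inner loop that returns $\hat P_p$, for which $\tilde K_{p+1}=R^{-1}B^\top(\hat P_p-P_p)$. In [1, Theorem 3] the admissible error and the asymptotic gain are non-explicit functions of $h$. Here the first is polynomial in $1/h$, and the second is independent of $h$.

**Theorem 3:** *Under Assumption 1, there are $c,\bar c>0$, depending only on the plant and $\gamma$, with the following property. Let $h\ge2$, $K_0\in\mathcal K_h$, $0<\eta\le ch^{-7/2}$, and $\|\tilde K_p\|\le\eta$ for all $p$. Then every iterate of (18) lies in $\mathcal K$, and for some $T\le\bar c\sqrt{h\log h}$,*
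$$\|P_{T+k}-P^\star\|\le\bar c\,\big(2^{-2^k}+\eta^2\big),\qquad k\ge0.$$

The proof is in the Appendix. We do not claim that the exponent $7/2$ or the logarithm is optimal.

## IV. Worst-Case Examples

**Theorem 4:** *There are plants satisfying Assumption 1 on which iteration (3) behaves as follows.*

1. *A fixed two-state plant has $\kappa=1/2$, so that (9) reads $e_1\le e_0^2/(e_0+2)$. For every $h>0$, some $K_0\in\mathcal K$ has $e_0=h$ and*
$$e_1\ge\frac{h^2}{h+1+\sqrt2}.$$
2. *For each $n\ge1$ and $a>0$, a fixed single-input plant has $n$ states and margin $a$. For every $\tau\ge a$, some $K_0\in\mathcal K$ has $X_0=\tau I$, $\operatorname{Tr}(SX_0)=\tau$, and*
$$\bar p(\varepsilon)\ge\max\Big\{\tfrac13\sqrt{n\tau/a},\ \log_2\log_2(2/\varepsilon)-2\Big\},\qquad0<\varepsilon\le\tfrac12.$$

### A. A Slow Single Step

*Proof of statement 1.* Take $\gamma=1$, $B=R=I_2$, and $D=(\sqrt2,0)^\top$, so that $G=\operatorname{diag}(2,0)$. Let $A=-G$ and $Q=I+G$. Then $P^\star=I$, $A_\star=-I$, and $\kappa=1/2$.

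For $g\in[0,2]$, choose a unit vector $u$ with $u^\top Gu=g$. If $K=I+kuu^\top$ and $P=I+xuu^\top$, then
$$\mathcal R_K(P)=\big[-2x+(g-1)x^2+(k-x)^2\big]uu^\top.$$
The eigenvalues of $A-BK+GP$ are $-1$ and $\lambda=-1-k+gx$. By Proposition 1, if $x\ge0$, the bracket vanishes, and $\lambda<0$, then $K\in\mathcal K$ and $P_K=P$. The update (3) becomes $k_{p+1}=x_p$, and $e_p=x_p$.

For $h\ge\sqrt2-1$, put $t=1-1/h$ and $g=2-t^2$. The pair $(k_0,x_0)=(h+1,h)$ makes the bracket vanish, with $\lambda=-1/h$. For $(k_1,x_1)=(h,h-d)$ the bracket equals $gd^2-2td-1$. It vanishes at $d=1/(\sqrt2-t)$, where $\lambda=-\sqrt2$. Thus $e_1=h-d=h^2/(h+1+\sqrt2)$.

For $h<\sqrt2-1$, take $g=0$ and $k_0=h+\sqrt{h^2+2h}$. Then $e_0=h$ and $e_1=h^2/(2+2h)\ge h^2/(h+1+\sqrt2)$. ∎

### B. A Long Transient

*Proof of statement 2.* Let $A$ be lower triangular, with $-a$ on the diagonal and $-2a$ everywhere below it. Let $B=D$ be the unit vector with entries $B_i=(-1)^{n-i}/\sqrt n$. Take $Q=I$ and $R=\gamma=1$. Then $S=G$ and $A_\star=A$. With $\mathbf 1$ the all-ones vector,
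$$A+A^\top=-2a\mathbf 1\mathbf 1^\top,\qquad B^\top A=-\frac a{\sqrt n}\mathbf 1^\top.$$
Set $g_0=\sqrt{2n\tau/a}\ge1$ and $k_0^\top=\sqrt{2a\tau}\,\mathbf 1^\top=-g_0B^\top A$. Let $P_0=P^\star+\tau I$ and $K_0=B^\top P_0+k_0^\top$. Then $\mathcal R_{K_0}(P_0)=0$, and
$$A-BK_0+GP_0=A-Bk_0^\top=(I+g_0BB^\top)A.$$
An eigenpair $(\lambda,y)$ of this matrix satisfies
$$(\operatorname{Re}\lambda)\,y^*(I+g_0BB^\top)^{-1}y=-a|\mathbf 1^\top y|^2.$$
If $\mathbf 1^\top y\ne0$, then $\operatorname{Re}\lambda<0$. Otherwise $Ay=\lambda y$, so $\lambda=-a$. Hence $K_0\in\mathcal K$ and $P_{K_0}=P_0$.

Let $k_{p+1}=\Delta_pB$, $x=-A^{-1}B$, and $g_p=k_p^\top x$. This agrees with the value of $g_0$ above. By (4), $\mathcal L(X_p)=k_pk_p^\top$, so $g_p^2=2x^\top X_pB$. Subtracting consecutive identities gives $g_p^2-g_{p+1}^2=2g_{p+1}$. Therefore
$$|g_{p+1}|\ge\sqrt{1+g_p^2}-1\ge|g_p|-1.\tag{19}$$
Forward substitution gives $x_i=(2i-1)B_i/a$, so $\|x\|\le2n/(\sqrt3a)$. Consequently $X_p\preceq\varepsilon\tau I$ implies
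$$g_p^2\le2\varepsilon\tau\|x\|\le\tfrac{2}{\sqrt3}\,\varepsilon g_0^2.\tag{20}$$
For $\varepsilon\le1/2$, (19) and (20) force $p\ge(1-3^{-1/4})g_0\ge\frac13\sqrt{n\tau/a}$.

Finally let $u_p=\min\{1,|g_p|/g_0\}$. By (19),
$$|g_{p+1}|\ge\frac{u_p^2g_0^2}{1+\sqrt{1+g_0^2}}\ge\frac{u_p^2g_0}{3}.$$
Thus $u_{p+1}\ge u_p^2/3$, and $u_p\ge3^{1-2^p}$. Now (20) forces $9^{2^p}\ge2/\varepsilon$, so $2^{p+2}\ge\log_2(2/\varepsilon)$. ∎

**Remark 3:** Since $2/(1+\sqrt2)>0.82$, the first example shows that (9) fails with $0.82\kappa$ in place of $\kappa$. In the second example $e_0=n\tau$, so the worst-case count over $\mathcal K_h$ for that plant is $\Theta(\sqrt h+\log\log(1/\varepsilon))$ for large $h$ and small $\varepsilon$. For $a\le\tau\le na$, Theorems 2 and 4 match in all parameters up to an absolute constant. For larger $\tau$ they differ by a factor of order $\sqrt{\min\{n,\Lambda\}}$, and the exact dependence on $n$ remains open.

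## Appendix A: Lemmas and Proofs

We use the standard change of variables $\Sigma=P^{-1}$ [14]. It leads to the matrix convex map
$$\mathcal F(\Sigma)=\Sigma\mathcal R(\Sigma^{-1})\Sigma=\Sigma A^\top+A\Sigma+\Sigma Q\Sigma-S+G.$$

**Proof of Lemma 1.** For statement 1, let $\Sigma_\star=(P^\star)^{-1}$ and $N=\Sigma_\star-P^{-1}$. The matrix $F=-(A+\Sigma_\star Q)=\Sigma_\star A_\star^\top P^\star$ is Hurwitz, and
$$\mathcal F(P^{-1})=FN+NF^\top+NQN.$$
Thus $FN+NF^\top\preceq0$, which gives $N\succeq0$.

For statement 2, let $N=P-P_K$ and $F=A-BK+GP_K$. Then $\mathcal R_K(P)=F^\top N+NF+NGN$, and the same argument applies. Both arguments preserve strictness.

For statement 3, let $K\in\mathcal K$ and $K'=R^{-1}B^\top P_K$. By (2),
$$\mathcal R_{K'}(P_K)=\mathcal R(P_K)=-(K-K')^\top R(K-K').$$
Since $Q,P_K\succ0$, the matrix $A-BK'$ is Hurwitz. For $w\ne0$, put $x=(i\omega I-A+BK')^{-1}Dw$ and $z=(C-EK')x$. Evaluating the last identity on $x$ gives
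$$\gamma^2\|w\|^2-\|z\|^2=\gamma^2\|w-\gamma^{-2}D^\top P_Kx\|^2+\|R^{1/2}(K-K')x\|^2.$$
If the right side vanished, then $x\ne0$ and $(A-BK+GP_K)x=i\omega x$, which is impossible. So the gain is below $\gamma$ at every frequency. As $T_{zw}(K')$ is strictly proper, $K'\in\mathcal K$. Statements 1 and 2 now give $P_K\succeq P_{K'}\succeq P^\star$. ∎

**Proof of Lemma 3.** After a complex change of coordinates, $X=I$ and $A_\star$ is lower triangular. Denote its diagonal entries by $\lambda_i$, and let $a_i=-\operatorname{Re}\lambda_i\ge a$. Write $A_\star+A_\star^*=N-M$ with $M\succeq0$, and $N_{ii}=ar_i^2$ with $r_i\ge0$. Then $\sum r_i^2\le\rho$ and $M_{ii}=ar_i^2+2a_i$.

Let $\dot x=A_\star x$ with $\|x(0)\|=1$. Let $x^{(i)}$ be $x$ with all entries after the $i$th set to zero. Define
$$[f]^2=\int_0^\infty e^{bat}\|f(t)\|^2dt,\qquad m_i^2=1+[N^{1/2}x^{(i)}]^2+ba\,[x^{(i)}]^2,\qquad m_0=1.$$
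By triangularity, $\frac d{dt}\|x^{(i)}\|^2=x^{(i)*}(N-M)x^{(i)}$. Integrating against $e^{bat}$ shows that $[M^{1/2}x^{(i)}]\le m_i$. Moreover,
$$\dot x_i=\lambda_ix_i+\big((N-M)x^{(i-1)}\big)_i.$$
By Cauchy–Schwarz, the forcing term has weighted norm at most $(\sqrt{N_{ii}}+\sqrt{M_{ii}})m_{i-1}$. Young's convolution inequality gives
$$[x_i]\le\frac1{\sqrt{2a_i-ba}}+\frac{2\sqrt a\,r_i+\sqrt{2a_i}}{a_i-ba/2}\,m_{i-1}\le\frac{4(1+r_i)}{\sqrt a}\,m_{i-1}.$$
Consequently,
$$m_i^2\le\big(m_{i-1}+\sqrt a\,r_i[x_i]\big)^2+ba\,[x_i]^2\le(1+16b)(1+2r_i)^4m_{i-1}^2.$$
Each $[x_i]^2$ is therefore at most $\frac{16}a(1+16b)^n\prod_j(1+2r_j)^4$. The arithmetic–geometric mean and Cauchy–Schwarz inequalities give $\prod_j(1+2r_j)\le(1+2\sqrt{\rho/n})^n$. Summing over $i$ proves the lemma. ∎

**Proof of Lemma 4.** The function $f(t)=\sqrt t/(1+\sqrt t)$ is operator monotone, being a composition of the operator monotone functions $\sqrt t$ and $t/(1+t)$. It satisfies
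$$\psi(t):=\frac{\sqrt t}{1+t}\le\frac{4\sqrt t}{(1+\sqrt t)(1+2\sqrt t)}=4\big(f(4t)-f(t)\big).$$
Let $O=O_k+s\dot O$ for $s\in[0,1]$, where $\dot O=O_{k+1}-O_k$. Since $O\succeq O_k$ and $4O\preceq O_{k+2}$,
$$\psi(O)\preceq4E_k,\qquad E_k:=f(O_{k+2})-f(O_k).$$
By (1),
$$(I+O)^{-1}\dot O(I+O)^{-1}\preceq\operatorname{Tr}\big(O^{-1/2}(I+O)^{-1}\dot O\big)\,\psi(O).$$
The trace on the right is nonnegative and equals $\frac d{ds}\,2\operatorname{Tr}\arctan O^{1/2}$. Integration in $s$ yields $D_k\preceq4w_kE_k$, where
$$w_k=2\operatorname{Tr}\big(\arctan O_{k+1}^{1/2}-\arctan O_k^{1/2}\big).$$
Telescoping gives $\sum w_k\le\pi n$ and $\sum E_k\preceq2I$. The lemma follows by Cauchy–Schwarz. ∎

**Proof of Theorem 3.** The constants $c_1,\dots,c_5$ and those implied by $O(\cdot)$ depend only on the plant and $\gamma$. Set $T=1+\lceil c_0\sqrt{h\log h}\rceil$. We will choose $c_0$ large, and then $c\le1$ small. Let $\Omega=\mathcal G_0(I)$.

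*Step 1: feasibility.* For small $t>0$, the matrix $P_s=P^\star+t\Omega$ satisfies $\mathcal R(P_s)\prec0$. Fix such a $t$ and put $\Sigma_s=P_s^{-1}$. There is $\mu>0$ with
$$\mathcal F(\Sigma_s)\preceq-\mu I,\qquad\Sigma_s-\mu I\succ0,\qquad\mathcal F(\Sigma_s-\mu I)\preceq0.$$
Suppose $K_p\in\mathcal K$ and $\|X_p\|\le2h$. For $\theta\in(0,1)$, let $\Sigma=(1-\theta)P_p^{-1}+\theta\Sigma_s$. Then $\Sigma\preceq(P^\star)^{-1}$, and
$$K_{p+1}\Sigma-R^{-1}B^\top=\theta R^{-1}B^\top(P_p\Sigma_s-I)+\tilde K_{p+1}\Sigma.$$
By (2) and the convexity of $\mathcal F$, there is $c_1\ge1$ such that
$$\Sigma\,\mathcal R_{K_{p+1}}(\Sigma^{-1})\,\Sigma\preceq\mu\big(-\theta+c_1\theta^2h^2+c_1\eta^2\big)I.$$
This is negative definite for
$$3c_1\eta^2\le\theta\le\theta_1:=\frac1{3c_1h^2},$$
and the interval is nonempty when $c$ is small. For such $\theta$, Proposition 1 and Lemma 1 give $K_{p+1}\in\mathcal K$ and $P_{p+1}\preceq\Sigma^{-1}$. At the left endpoint, convexity of the matrix inverse gives
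$$P_{p+1}\preceq(1-\theta)P_p+\theta P_s\preceq P_p+c_2\eta^2I.\tag{A.1}$$
For small $c$ we have $c_2T\eta^2\le h$. By induction, $K_p\in\mathcal K$ and $\|X_p\|\le2h$ for all $p\le T$.

*Step 2: a reference matrix.* Define $P_r$ by
$$P_r^{-1}=(1-\theta_1)P_0^{-1}+\theta_1(\Sigma_s-\mu I).$$
Then $\mathcal R(P_r)\preceq0$ by convexity, and $P_r\preceq2P_0$. Step 1 with $p=0$ and $\theta=\theta_1$ gives $P_1^{-1}-P_r^{-1}\succeq\theta_1\mu I$. Hence, for some $c_3>0$,
$$P_r-P_1\succeq P_1(P_1^{-1}-P_r^{-1})P_1\succeq2c_3h^{-2}I.$$
Take $c$ so small that $c_2T\eta^2\le c_3h^{-2}$, and let $X_r=P_r-P^\star$. By (A.1), $X_r-X_p\succeq c_3h^{-2}I$ for $1\le p\le T$. For these $p$, put
$$J_p=(X_r-X_p)^{-1}X_r,\qquad V_p=X_rJ_p-X_r=X_p+X_p(X_r-X_p)^{-1}X_p.$$
Then $\|J_p\|=O(h^3)$, $\|V_p\|=O(h^4)$, and $V_p\succeq X_p$. We also have
$$\mathcal L(V_p)\preceq J_p^\top\Psi_pJ_p,\qquad V_p-V_{p+1}\succeq J_{p+1}^\top\Delta_pJ_{p+1}\quad(p<T).\tag{A.2}$$
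Indeed, for $0\prec X\prec X_r$, one has $(X^{-1}-X_r^{-1})^{-1}=X(X_r-X)^{-1}X_r$. The algebraic identity (6), with $\mathcal M(X_r^{-1})\succeq0$, gives the first inequality for every such $X$. Continuity extends it to singular $X_p$. The second inequality is the tangent inequality for the convex matrix inverse.

*Step 3: the transient.* By (A.1), $\hat\Delta_p=\Delta_p+c_2\eta^2I\succeq0$. The numbers $\hat v_p=2\operatorname{Tr}(S\hat\Delta_p)$ satisfy $\sum_{p<T}\hat v_p=O(h)$. From (2), (18) and (1),
$$\Psi_{p+1}\preceq2\hat\Delta_pS\hat\Delta_p+O(\eta^2)I\preceq\hat v_p\Delta_p+O(h\eta^2)I.$$
Together with (A.2), this gives, for $1\le p<T$,
$$\mathcal L(V_{p+1})\preceq\hat v_p(V_p-V_{p+1})+\zeta I,\qquad\zeta=O(h^7\eta^2)=O(c^2).$$
Thus $V_p-\zeta\Omega$ satisfies (8) with $\hat v_p$ in place of $v_p$. Since $\mathcal L(\Omega)=I\succeq\Omega/\|\Omega\|$, the induction and Jensen argument of Lemma 2 give, for some $c_4>0$,
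$$\|X_T\|\le O(c^2)+O(h^4)\big(1+c_4(T-1)/h\big)^{-(T-1)}\le O(c^2)+O\big(h^{4-c_0\log(1+c_0c_4)}\big).$$
The last step uses concavity of the logarithm and $\log h\le h$. By choosing $c_0$ and then $c$, we can make $\|X_T\|$ and $\eta$ smaller than any prescribed constant, uniformly in $h\ge2$.

*Step 4: the local phase.* Near $K^\star$, the map $K\mapsto P_K$ is smooth and satisfies $P_K\succeq P_{K^\star}=P^\star$. Its derivative at $K^\star$ therefore vanishes. Hence there are $c_5>0$ and $0<r\le1/(2c_5)$ such that $\max\{\|X_p\|,\eta\}\le r$ implies
$$K_{p+1}\in\mathcal K,\qquad\|X_{p+1}\|\le c_5\max\{\|X_p\|,\eta\}^2\le r.$$
Step 3 lets us start this induction at $p=T$. It yields $c_5\|X_{T+k}\|\le\max\{2^{-2^k},c_5^2\eta^2\}$ for all $k\ge0$, which proves the theorem. ∎
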